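# ON THE LOCAL CONVERGENCE OF NONLINEAR SUCCESSIVE OVERRELAXATION AT AND NEAR ω = 2

Claude

*Autonomous unpublished manuscript*

## 1. Introduction.

In this paper we study nonlinear successive overrelaxation at the end of its classical parameter range. Brown and Dennis [6] proved that a zero with symmetric positive definite Jacobian attracts a neighborhood for each $0<\omega<2$. We ask whether this neighborhood must shrink to a point as $\omega\to2$, where the linear method ceases to converge.

It need not. We consider consistently ordered $C^3$ systems which satisfy a nonresonance condition and which either have simple spectrum or are mildly nonlinear. For these we give a convergence test that involves only the Jacobian and the $N$ numbers $\partial^3f_i/\partial x_i^3$. All second derivatives and all other third derivatives drop out. If the $N$ numbers are positive, one neighborhood serves for all $0<\omega\le2$, the endpoint included. This applies, for almost every right-hand side, to five-point discretizations with the nonlinearities $e^u$, $\sinh u$ and $u^3$.

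When the spectrum is simple the test is exact apart from a borderline case, and on its negative side we find the radius of convergence asymptotically, with the exact constant. Examples show that neither the ordering nor the nonresonance hypothesis can be omitted. For the symmetric method we prove a criterion which needs neither.

## 2. Description of the Method and Splitting of a Sweep.

Throughout, $F=(f_1,\dots,f_N)^T$ is of class $C^3$ near a zero $x^*$, and $J=F'(x^*)$ is symmetric and positive definite. $F$ need not be a gradient. We translate so that $x^*=0$ and write $f_{ii}=\partial f_i/\partial x_i$. *Nonlinear successive overrelaxation* (NLSOR) is the iteration

$$x^{n+1}=T_N\circ\cdots\circ T_1(x^n),\qquad T_i(x)=x-\omega\,\frac{f_i(x)}{f_{ii}(x)}\,e_i. \tag{2.1}$$

Its convergence for parameters below 2 is treated in [5], [6], [9], [12] and [13]. For linear systems, Kahan's bound excludes $\omega\ge2$; see [14]. For $N=1$ and $\omega=2$ the classical test for a fixed point with multiplier $-1$ applies [7]. We know of no earlier result on coupled systems at $\omega=2$.

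We shall use Young's eigenvalue relation [14], Garabedian's view of the sweeps as time steps [8], and normal forms [2]. The reduction of a neutral stability problem to the energies of its modes goes back to Molchanov [11]. The effect of time reversal on a normal form is also well known [10].

Let $D$ and $L$ be the diagonal and strictly lower triangular parts of $J$, and put

$$d_i=J_{ii},\qquad t_i=\frac{\partial^3f_i}{\partial x_i^3}(0),\qquad s_i(x)=\frac{(Jx)_i}{d_i},\qquad \varepsilon=2-\omega .$$

Norms, isometries and gradients refer to the inner product $\langle x,y\rangle=x^TJy$. Thus $\nabla s_i=e_i/d_i$. We write $Q(x)=\|x\|^2$, and $XV=\langle\nabla V,X\rangle$ for a vector field $X$ and a function $V$.

Fix a small $\varrho>0$. The *radius of convergence* $r(\omega)$ is the supremum of the $r\ge0$ such that, whenever $\|x^0\|<r$, the iterates remain in $\|x\|\le\varrho$ and tend to $0$. All statements about $r(\omega)$ are made for every sufficiently small fixed $\varrho$.

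The step $T_i$ changes $Q$ by $-\omega(2-\omega)d_is_i^2+O(\omega\|x\|^3)$. The values of the $s_i$ met during a sweep form the vector $(D+\omega L)^{-1}Jx+O(\|x\|^2)$. Hence a sweep lowers $Q$ by at least $\omega(c_1\varepsilon-c_2\|x\|)Q$ with $c_1>0$, and for some $c>0$

$$r(\omega)\ge c\,(2-\omega),\qquad 0<\omega<2. \tag{2.2}$$

At $\omega=2$ the linear part of $T_i$ is the reflection $R_ix=x-2s_i(x)e_i$. The linear part of the sweep is therefore the isometry

$$H=R_N\cdots R_1=I-(L+\tfrac12D)^{-1}J.$$

The linear map $\delta(x)=(H-I)x$ is invertible, and $s_i(R_{i-1}\cdots R_1x)=-\delta_i(x)/2$. Set

$$P_0(x)=\sum_i d_i\,\delta_i(x)^2,\qquad W_0(x)=\frac1{12}\sum_i t_i\,\delta_i(x)^4 .$$

The sign $\simeq$ denotes equality up to $o\big(\|x\|(\|x\|^2+\varepsilon)\big)$ as $(x,\varepsilon)\to(0,0)$ with $\varepsilon\ge0$.

**LEMMA 1.** *There are analytic involutions $\sigma_i$ near $0$, fixing $0$ and with linear parts $R_i$, such that*

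$$T_N\cdots T_1\simeq\sigma_N\cdots\sigma_1\circ\big(I-\tfrac18\nabla(W_0+\varepsilon P_0)\big), \tag{2.3}$$

$$T_1\cdots T_N\,T_N\cdots T_1\simeq I-\tfrac14\nabla(W_0+\varepsilon P_0). \tag{2.4}$$

*If $f_i$ is independent of $x_j$ and $f_j$ is independent of $x_i$, then $\sigma_i$ and $\sigma_j$ commute.*

*Proof.* Let $g_i$ be the cubic Taylor polynomial of $f_i$ minus $t_is_i^3/6$. The monomial $x_i^3$ cancels, so $g_i=ax_i^2+bx_i+c$, where $a,b,c$ are polynomials in the other variables and $b(0)=d_i$. Let $\sigma_i$ be the step $T_i$ formed from $g_i$ with $\omega=2$. It replaces $x_i$ by the solution $x_i'$ of

$$2a\,x_ix_i'+b\,(x_i+x_i')+2c=0 .$$

This relation is symmetric in $x_i$ and $x_i'$, so $\sigma_i$ is an involution. Since $g_i$ involves only the variables of $f_i$, the commutation statement follows.

We have $f_i=g_i+t_is_i^3/6+o(\|x\|^3)$ and $f_{ii}=g_{ii}+t_is_i^2/2+o(\|x\|^2)$. Hence

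$$\frac{f_i}{f_{ii}}=\frac{g_i}{g_{ii}}-\frac{t_is_i^3}{3d_i}+o(\|x\|^3).$$

With $p_i=\varepsilon d_is_i^2/2+t_is_i^4/6$, and using $R_ie_i=-e_i$, we obtain

$$T_i\simeq\sigma_i+\nabla p_i\simeq\sigma_i\circ(I-\nabla p_i).$$

Because $R_j$ is an isometry, $(I-\nabla p)\circ\sigma_j\simeq\sigma_j\circ(I-\nabla(p\circ R_j))$ whenever $p$ is a quartic form plus $\varepsilon$ times a quadratic form. We may thus move all gradient factors to the right. In a forward sweep their potentials add up to

$$\sum_ip_i\circ R_{i-1}\cdots R_1=\tfrac18(W_0+\varepsilon P_0),$$

which gives (2.3). In the backward sweep of (2.4), step $i$ is applied, to first order, at $R_i\cdots R_1x$, where $s_i=+\delta_i(x)/2$. It contributes the same potential again, and the involutions cancel in pairs. ∎

## 3. Local Convergence at the Critical Parameter.

We call $F$ *consistently ordered* if there are integers $\ell_1,\dots,\ell_N$ such that, for $j\ne i$, the function $f_i$ is independent of $x_j$ unless $\ell_j-\ell_i=\operatorname{sign}(j-i)$. Examples are all systems of two equations, tridiagonal systems, and five-point schemes in the natural or red-black order.

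We call $H$ *nonresonant* if no product of three of its eigenvalues equals 1, and a product of four equals 1 only when the factors split into two conjugate pairs. Repeated factors are allowed, and multiplicities play no role in this definition.

The *mean* of a polynomial $V$ is $\lim_n\frac1n\sum_{j<n}V\circ H^j$. The mean of a polynomial vector field $Z$ is $\lim_n\frac1n\sum_{j<n}H^{-j}Z\circ H^j$. Let $W$ be the mean of $W_0$, and put

$$\gamma=\min_{\|x\|=1}W(x),\qquad \Gamma=\max_{\|x\|=1}W(x).$$

These numbers depend only on $J$ and $t_1,\dots,t_N$. Since $\delta$ is invertible and $H$ is an isometry, $\gamma>0$ if all $t_i>0$, and $\Gamma<0$ if all $t_i<0$. A closed formula for $W$ is given in (3.7).

**THEOREM 1.** (Local Convergence of NLSOR at and near $\omega=2$). *Let $F$ be as in Section 2 and consistently ordered, and let $H$ be nonresonant. Assume one of the following:*

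*(S) the eigenvalues of $H$ are simple;*

*(M) $F$ is mildly nonlinear, that is, each $f_i$ is an affine function plus a function of $x_i$ alone.*

*Then:*

*(a) If $\gamma>0$, then $\inf_{0<\omega\le2}r(\omega)>0$. For $\omega=2$ and small $x^0\ne0$, all limit points of $n\|x^n\|^2$ lie in $[1/\Gamma,1/\gamma]$. Under (S) this sequence converges to the reciprocal of a critical value of $W$ on the unit sphere.*

*(b) If $\gamma<0$ and (S) holds, then $r(2)=0$ and*

$$\lim_{\omega\uparrow2}\frac{r(\omega)^2}{2-\omega}=\frac2{|\gamma|}.$$

*(c) If $\Gamma<0$, then $r(2)=0$ and $r(\omega)$ has exact order $\sqrt{2-\omega}$ as $\omega\uparrow2$.*

*Proof.* We begin with the linear part $H_\omega$ of the sweep. The Jacobi matrix $B=I-D^{-1}J$ is diagonalizable with real eigenvalues $\mu<1$. Conjugation by $\operatorname{diag}((-1)^{\ell_i})$ changes its sign, so $|\mu|<1$. For $\omega$ near 2, let $\zeta_\omega$ be the root with positive imaginary part of

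$$\zeta^2-\omega\mu\zeta+\omega-1=0 .$$

Then $|\zeta_\omega|^2=\omega-1$. Substitution in the linear iteration gives Young's relation:

$$Bv=\mu v,\quad y_i=\zeta_\omega^{\ell_i}v_i\quad\Longrightarrow\quad H_\omega y=\zeta_\omega^2y. \tag{3.1}$$

Distinct $\mu$ give distinct $\zeta_\omega^2$, so (3.1) supplies a basis of eigenvectors.

On the eigenspace of $H$ belonging to $\mu$, let $S_\omega$ be multiplication by $\operatorname{diag}((\zeta_\omega/\zeta_2)^{\ell_i})$. Conjugate eigenspaces belong to $\pm\mu$ and receive conjugate factors, so $S_\omega$ is real. Moreover $S_\omega=I+O(\varepsilon)$ and

$$S_\omega^{-1}H_\omega S_\omega=(1-\varepsilon)O_\varepsilon,$$

where $O_\varepsilon=H+O(\varepsilon)$ acts on each eigenspace of $H$ as a scalar of modulus one.

Let $Q_k(x)$ be the squared norm of the component of $x$ in the $k$th eigenspace of $H+H^{-1}$. Then $Q=\sum Q_k$, and $O_\varepsilon$ preserves each $Q_k$. Under (S), every $H$-invariant quartic form is a polynomial in the $Q_k$. Indeed, by nonresonance each of its monomials in eigencoordinates is a product of two conjugate pairs.

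**Claim 1.** *In suitable coordinates $x=\xi+O(\|\xi\|^2+\varepsilon\|\xi\|)$ the sweep is*

$$\xi^+\simeq O_\varepsilon\Big(\xi-\tfrac18\nabla(W+\varepsilon P)(\xi)+X(\xi)\Big) \tag{3.2}$$

*with $P=4Q$. Here $X$ is a homogeneous cubic field commuting with $H$, and $H(I+X)$ is the normal form of $\Sigma=\sigma_N\cdots\sigma_1$ to third order.*

*Proof of Claim 1.* Write the sweep at $\omega=2$ as $T=H+T^{(2)}+T^{(3)}+o(\|x\|^3)$ with homogeneous terms. The spectrum of $H$ is closed under conjugation, so by nonresonance no eigenvalue is a product of two eigenvalues. Hence there is a unique quadratic map $\Phi_2$ with $\Phi_2\circ H-H\Phi_2=T^{(2)}$.

Let $Y$ be the mean of the cubic field $H^{-1}\big(T^{(3)}+(T^{(2)})'\Phi_2\big)$. This field minus $Y$ has mean zero, so it equals $H^{-1}\Phi_3\circ H-\Phi_3$ for some cubic $\Phi_3$. With $\Phi=I+\Phi_2+\Phi_3$ we get

$$\Phi^{-1}T\Phi=H(I+Y)+o(\|\xi\|^3).$$

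Let $X$ be the field which the same construction yields for $\Sigma$. By (2.3), $T$ and $\Sigma$ have the same quadratic part, and their cubic parts differ by $-\frac18H\nabla W_0$. Since $H$ is an isometry, the mean of $\nabla W_0$ is $\nabla W$. Thus $Y=X-\frac18\nabla W$.

Finally take $x=S_\omega\Phi(\xi)$. Terms of size $\varepsilon\|\xi\|^2$ may be discarded, so $\xi^+\simeq O_\varepsilon((1-\varepsilon)\xi+Y(\xi))$. This is (3.2).

**Claim 2.** *Under (S), $XQ_k=0$ for every $k$. Hence $XQ=XW=0$.*

*Proof of Claim 2.* Let $\pi_l$ be the product of the $\sigma_i$ with $\ell_i=l$. Its factors commute, so it is an involution. If $i<j$ and $\ell_i>\ell_j$, then $\sigma_i$ and $\sigma_j$ commute. We may therefore sort the sweep by levels. Then $\Sigma$ is the product of the $\pi_l$ in one order, and $\Sigma^{-1}$ is their product in the opposite order. Also, $\pi_l$ and $\pi_m$ commute when $|l-m|\ge2$.

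We use the following fact [4, Ch. V, §6, no. 1, Lemma 1]. If elements of a group are indexed by the vertices of a finite forest, and elements at nonadjacent vertices commute, then their products in any two orders are conjugate. Applied to the group of germs generated by the $\pi_l$, it gives a product $\Pi$ of the $\sigma_i$ with

$$\Pi\,\Sigma^{-1}=\Sigma\,\Pi .$$

The linear part of $\Pi$ is an isometry commuting with $H+H^{-1}$. It preserves every $Q_l$, and hence the $H$-invariant quartic form $XQ_k$.

Work in the normal coordinates of $\Sigma$. Up to terms of degree five,

$$Q_k\circ\Sigma^{-1}-Q_k=-XQ_k,\qquad Q_k\circ\Pi\circ\Sigma^{-1}-Q_k\circ\Pi=(Q_k\circ\Sigma-Q_k)\circ\Pi=XQ_k .$$

So $G=Q_k\circ\Pi-Q_k$, which begins with cubic terms, satisfies $G\circ\Sigma^{-1}-G=2XQ_k+O(\|\xi\|^5)$. Since $\Sigma^{-1}$ has no quadratic terms, the quartic part $G_4$ of $G$ satisfies

$$G_4\circ H^{-1}-G_4=2XQ_k.$$

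Taking means gives $XQ_k=0$.

**Claim 3.** *Under (M), $XQ=0$.*

*Proof of Claim 3.* We must show that $YQ=-W$. Take $\omega=2$ and put $\kappa_i=\partial^2f_i/\partial x_i^2(0)$. By (M) and the symmetry of $J$, there is a $C^4$ function $E=Q+O(\|x\|^3)$ with $\partial E/\partial x_i=2f_i$.

Let $h_i$ be the increment of $x_i$ in a sweep, and let $m_i=x_i+h_i/2$. At the point where step $i$ is taken, $2f_i+f_{ii}h_i=0$. This cancels the first two terms of Taylor's formula for $E$, and leaves

$$E(Tx)-E(x)=\sum_i\Big(\tfrac13\kappa_ih_i^3+\tfrac13t_im_ih_i^3-\tfrac1{12}t_ih_i^4\Big)+o(\|x\|^4).$$

Substitute $x=\Phi(\xi)$ and take the mean of the quartic terms. The left side gives $YQ$. To express the right side put

$$a^n=H^n\xi,\qquad b^n=\Phi_2(H^n\xi),\qquad u^n=a^{n+1}-a^n,\qquad v^n=\tfrac12(a^{n+1}+a^n).$$

With a bar denoting the average over $n$, we obtain

$$YQ+W=\sum_i\overline{\kappa_i(u_i^n)^2\,(b_i^{n+1}-b_i^n)}+\frac13\sum_it_i\,\overline{(u_i^n)^2\cdot u_i^nv_i^n}. \tag{3.3}$$

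The second order terms of $2f_i+f_{ii}h_i=0$ give

$$\tfrac12d_i(b_i^n+b_i^{n+1})+\sum_{j<i}J_{ij}b_j^{n+1}+\sum_{j>i}J_{ij}b_j^n=-\tfrac12\kappa_i\,a_i^na_i^{n+1}. \tag{3.4}$$

Put $\tau=2n+\ell_i$ and expand $a_i^n=\sum_\zeta z_i(\zeta)\zeta^{\tau-1}$, where $\zeta$ runs over the distinct numbers $\zeta_2$ of (3.1). The coefficient of $z_i(\zeta)\zeta^\tau$ in $u_i^n$ is the imaginary number $\zeta-\zeta^{-1}$. In $v_i^n$ it is the real number $\operatorname{Re}\zeta$.

Quadratic expressions in $a^n$, including $b^n$, are sums of harmonics $\eta^\tau$ with $\eta=\zeta\zeta'$. By nonresonance, different unordered pairs $\{\zeta,\zeta'\}$ have different multipliers $\eta^2$, except when $\eta^2=1$. The harmonics with $\eta^2=1$ contribute nothing to (3.3), because $b_i^{n+1}-b_i^n$ and $u_i^nv_i^n=\frac12\big((a_i^{n+1})^2-(a_i^n)^2\big)$ have average zero.

Fix a pair with $\eta^2\ne1$ and let $w_i=\kappa_iz_i(\zeta)z_i(\zeta')$. The coefficients of $\eta^\tau$ in $\kappa_i(u_i^n)^2$ and in the right side of (3.4) are $pw_i$ and $qw_i$, with $p,q$ real and independent of $i$. If $y_i\eta^{\tau-1}$ is the corresponding part of $b_i^n$, then (3.4) reads

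$$My=qw,\qquad M=J-(1-\operatorname{Re}\eta)D .$$

The matrix $M$ is real and symmetric. It is invertible, since otherwise $\operatorname{Re}\eta$ would be an eigenvalue of $B$ and $\eta^2$ an eigenvalue of $H$.

By Parseval's identity, this pair contributes $pq(\eta-\eta^{-1})\,w^*M^{-1}w$ to the first sum in (3.3). That number is purely imaginary. The contribution to the second sum is also purely imaginary, because the coefficients of $\eta^\tau$ in $(u_i^n)^2$ and $u_i^nv_i^n$ are a real and an imaginary multiple of $z_i(\zeta)z_i(\zeta')$. Both sums are real, so both vanish.

We state the last step in a form that can be used again in Section 4.

**Claim 4.** *Let an iteration have the form (3.2) in coordinates as in Claim 1. Here $W$ may be any quartic form, with extreme values $\gamma,\Gamma$ on the unit sphere, $P$ any positive definite quadratic form, $O_\varepsilon$ any isometries, and $X$ any cubic field with $XQ=0$. Call the iteration separated if also $XW=0$ and $W\circ O_\varepsilon=W$.*

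*(i) If $\gamma>0$, then $r$ is bounded away from zero for small $\varepsilon\ge0$. The statements of (a) about $n\|x^n\|^2$ hold, with "separated" in place of (S).*

*(ii) If $\Gamma<0$, or if $\gamma<0$ and the iteration is separated, then $r(2)=0$ and $r$ has exact order $\sqrt\varepsilon$. In the second case $r^2/\varepsilon\to2/|\gamma|$ provided $P=4Q$.*

*Proof of Claim 4.* Evaluate all functions at $\xi\neq0$, and mark their values at $\xi^+$ by a plus sign. By Euler's identity,

$$Q^+-Q=-W-\tfrac12\varepsilon P+o\big(Q(Q+\varepsilon)\big). \tag{3.5}$$

Let $U=W/Q^2$ and $g=\frac18Q\|\nabla U\|^2$. Both are homogeneous of degree zero, and $g$ vanishes exactly in the critical directions of $W$ on the sphere. We have $\nabla W=Q^2\nabla U+4QU\xi$ and $\langle\nabla U,\xi\rangle=0$. So for a separated iteration

$$U^+-U=-Qg-\tfrac18\varepsilon\langle\nabla U,\nabla P\rangle+o(Q+\varepsilon). \tag{3.6}$$

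The middle term is $O(\varepsilon)$, and it vanishes if $P=4Q$.

Let $c$ be a noncritical value; such values are dense by Sard's theorem. Then $g$ is bounded away from zero where $U$ is near $c$. Take $K$ large, or any $K>0$ if $P=4Q$. By (3.6) there is a $q>0$ such that, for $K\varepsilon\le Q\le q$, the steps of $U$ are small, and negative where $U$ is near $c$. We thus have the following *barrier property*:

$$K\varepsilon\le Q\le q\ \text{ and }\ U\le c\quad\Longrightarrow\quad U^+\le c .$$

(i) By (3.5), $Q^+\le Q-\frac12\gamma Q^2$ on a fixed ball for all small $\varepsilon\ge0$. This bounds $r$ below. For $\varepsilon=0$, (3.5) gives $1/Q^+-1/Q=U+o(1)$, which yields the bounds on $n\|x^n\|^2$ and shows that $\sum Q(\xi^n)=\infty$.

In the separated case $U(\xi^n)$ crosses each noncritical value upward only finitely often, so it converges. If its limit were noncritical, (3.6) and $\sum Q(\xi^n)=\infty$ would force $U(\xi^n)\to-\infty$. So the limit is critical, and $1/(nQ(\xi^n))$ has the same limit.

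(ii) Let $k>0$ be small, or any number below $2/|\gamma|$ if $P=4Q$. For $Q\le k\varepsilon$ and $\varepsilon$ small, (3.5) gives $Q^+\le(1-c'\varepsilon)Q$ with $c'>0$. Hence $\liminf r^2/\varepsilon\ge k$.

For the upper bound in the separated case, take a noncritical $c\in(\gamma,0)$. Take $K$ large, or any $K>2/|c|$ if $P=4Q$. After decreasing $q$, (3.5) gives $Q^+\ge Q+c'Q^2$, with $c'>0$, on the region

$$K\varepsilon\le Q\le q,\qquad U\le c.$$

By the barrier property, an orbit starting in this region reaches $Q>q$ with $U\le c$. If $\Gamma<0$, the same holds with $c=\Gamma$, and no barrier is needed.

Fix one such triple $(c_0,K_0,q_0)$, and let $\varrho$ be so small that $\|x\|\le\varrho$ implies $Q(\xi)\le q_0$. Then $r(2)=0$ and $r^2=O(\varepsilon)$.

Finally let the iteration be separated with $P=4Q$. Choose a noncritical $c\in(\gamma,c_0)$ and $K>2/|c|$, with the corresponding $q$. For small $\varepsilon$, an orbit starting with $U=\gamma$ and $Q=K\varepsilon$ reaches $Q>q\ge K_0\varepsilon$ with $U\le c_0$. It therefore leaves the ball of radius $\varrho$, and $\limsup r^2/\varepsilon\le K$. Let $c\downarrow\gamma$ and $K\downarrow2/|\gamma|$. This proves the claim.

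By Claims 1–3, Claim 4 applies to NLSOR with $P=4Q$, and under (S) the iteration is separated. Parameters bounded away from 2 are covered by (2.2). The theorem follows. ∎

Under (S) the form $W$ can be written down. Let $\mu_k$ be the nonnegative eigenvalues of $B$, with real eigenvectors $v^k$ normalized by $\sum_id_i(v_i^k)^2=1$. Then

$$W=\sum_{k,l}C_{kl}Q_kQ_l,\qquad C_{kl}=\theta_{kl}\sum_it_i\,(v_i^kv_i^l)^2, \tag{3.7}$$

where $\theta_{kl}=4$ for $k\ne l$, $\theta_{kk}=2$ if $\mu_k>0$, and $\theta_{kk}=4/3$ if $\mu_k=0$.

To see this, note that the vector $y$ of (3.1) at $\omega=2$ has $y^*Jy=1-\mu_k^2$, while $|\zeta_2^2-1|^2=4(1-\mu_k^2)$. Hence mode $k$ contributes to $\delta_i(H^nx)$ an oscillation of mean square $4Q_k(v_i^k)^2$. It is a sinusoid if $\mu_k>0$ and an alternating constant if $\mu_k=0$. By nonresonance, fourth moments may be computed as though the phases were independent, and (3.7) results.

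Thus $\gamma$ is the minimum of $p^TCp$ over $p\ge0$, $\sum p_k=1$. Case (a) occurs when $C$ is strictly copositive, and case (b) when $C$ is not copositive. For $N=2$ the hypotheses hold whenever $J_{12}^2/(d_1d_2)\notin\{0,\frac14,\frac12\}$, and

$$\gamma=\frac12\Big(\frac{t_1}{d_1^2}+\frac{t_2}{d_2^2}\Big).$$

Hypothesis (M) matters for difference equations. On a square grid with $p\times p$ interior points, $-1$ is an eigenvalue of $H$ of multiplicity $p$, whatever the diagonal of $J$ may be.

**COROLLARY.** *Let $A$ be symmetric, positive definite and consistently ordered. Let $\varphi_i\in C^3(\mathbb R)$ satisfy $\varphi_i'\ge0$ everywhere and $\varphi_i''\ne0$ almost everywhere. Then for almost every $b$, the solution $x^*$ of*

$$(Ax)_i+\varphi_i(x_i)=b_i,\qquad i=1,\dots,N,$$

*has the following properties. If all $\varphi_i'''(x_i^*)>0$, then NLSOR converges to $x^*$ from one neighborhood for all $0<\omega\le2$, and at $\omega=2$ the error has exact order $n^{-1/2}$ unless $x^0=x^*$. If all $\varphi_i'''(x_i^*)<0$, then $r(2)=0$ and $r(\omega)$ has exact order $\sqrt{2-\omega}$.*

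*Proof.* The system is strongly monotone, so $x^*$ exists and is unique. By Theorem 1 it suffices to prove nonresonance for almost every $b$.

Let $K$ be the block of $A$ with rows of even level $\ell_i$ and columns of odd level, and let $m$ be its rank. Split $D$ accordingly into $D_e$ and $D_o$. Apart from $-1$, the eigenvalues of $H$ are $\lambda_1^{\pm1},\dots,\lambda_m^{\pm1}$, where $\lambda_k+\lambda_k^{-1}=4\mu_k^2-2$ and the $\mu_k^2$ are the nonzero eigenvalues of $D_e^{-1}KD_o^{-1}K^T$. So $H$ is nonresonant whenever

$$\Delta=\prod_{\nu\in\mathbb Z^m,\ 1\le\sum|\nu_k|\le4}\big(\lambda_1^{2\nu_1}\cdots\lambda_m^{2\nu_m}-1\big)\ne0 .$$

This product is unchanged by permuting the $\lambda_k$ or inverting any one of them. It is therefore a symmetric polynomial in the $\mu_k^2$, and hence a polynomial in the entries of $D^{-1}$.

This polynomial is not zero. Substitute $I$ for $D_o^{-1}$. In $D_e^{-1}$ substitute $\tau^{5^k}$, $k=1,\dots,m$, on $m$ independent rows of $K$, and $0$ elsewhere. By the minimax principle, $\mu_k^2$ has exact order $\tau^{5^k}$ as $\tau\to\infty$, and so does the larger choice of $\lambda_k$. Since $\sum\nu_k5^k\ne0$ for each $\nu$ in the product, no factor vanishes for large $\tau$.

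The $C^1$ map $x^*\mapsto\big(1/(A_{ii}+\varphi_i'(x_i^*))\big)_i$ has nonzero Jacobian almost everywhere. Hence the points $x^*$ with $\Delta=0$ form a null set. Since $b$ is a $C^1$ function of $x^*$, so do the corresponding $b$. ∎

The next two examples have all $t_i>0$, and each violates just one hypothesis of Theorem 1(a).

**EXAMPLE 1.** (Resonance). Let $f_1=\psi(x_1)+x_2$ and $f_2=\psi(x_2)+x_1$, where $\psi(y)=2y+y^2+y^3$. Here $H^3=I$. List the numbers $x_1^0,x_2^0,x_1^1,x_2^1,\dots$ as $y_0,y_1,y_2,\dots$ and put $2/\omega=1+\eta$. Apart from terms of degree at least three in $(y,\eta)$, the iteration is

$$y_{k-1}+y_k+y_{k+1}+y_{k-1}y_{k+1}+\eta\,(y_{k+1}-y_{k-1})=0 .$$

We seek a solution $y_k=\eta p_k$ of period three. The conditions are

$$p_0+p_1+p_2=\eta c,\qquad c+p_{k-1}p_{k+1}+p_{k+1}-p_{k-1}=O(\eta)\quad(k=0,1,2),$$

with polynomial right sides. At $\eta=0$ they have the solution $(p_0,p_1,p_2,c)=(0,3,-3,3)$, where the Jacobian determinant has modulus 27. The implicit function theorem gives a nonzero periodic orbit at distance $O(2-\omega)$ from $0$. Thus $r(\omega)$ has exact order $2-\omega$, and (2.2) cannot be improved in general.

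**EXAMPLE 2.** (Ordering). Let $\mu=\cos\theta$ with $\theta/\pi$ irrational. Put $s_1=x_1-\mu x_2$, $s_2=x_2-\mu x_1$ and $u=x_3-q(x_1,x_2)$, where $q$ vanishes to second order at $0$. Let

$$f_1=s_1+s_1^3+x_2x_3,\qquad f_2=s_2+s_2^3,\qquad f_3=u+u^3 .$$

The eigenvalues of $H$ are simple and nonresonant.

Take $\omega=2$, write $y=(x_1,x_2)$, and consider the surface $x_3=h(y)=Ks_1x_2$. On it the first two steps define a local analytic diffeomorphism $\Theta$ of the $y$-plane, independent of $q$. Define the small function $u(y)$, and then $q$, by

$$\frac{2(u+u^3)}{1+3u^2}=h(y)-h(\Theta y),\qquad q(\Theta y)=h(y)-u(y).$$

This $q$ is analytic, vanishes to second order, and makes the surface invariant under the sweep.

The map $\Theta$ changes the planar form $Q(y)$ by

$$4Ks_1^2x_2^2-8s_1^4-8(s_2\circ R_1)^4+o(\|y\|^4).$$

The mean of this quartic is $(c_1K-c_2)Q^2$ with $c_1>0$. For large $K$, a fixed power of $\Theta$ therefore raises $Q$ by at least a positive multiple of $Q^2$ near $0$. Hence $r(2)=0$.

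Theorem 1 leaves undecided the case $\gamma=0$, and the case $\gamma<0\le\Gamma$ when only (M) holds. Its neighborhoods depend on the system, and we claim no uniformity under mesh refinement.

## 4. Convergence of Related Methods.

The ordering and nonresonance hypotheses served to control the product $\sigma_N\cdots\sigma_1$. This product disappears in the *symmetric* method

$$x^{n+1}=T_1\cdots T_N\,T_N\cdots T_1(x^n). \tag{4.1}$$

For nonlinear symmetric relaxation see [1]. On a linear system, (4.1) with $\omega=2$ is the identity map. We define $r(\omega)$ for (4.1) as before.

**THEOREM 2.** *Let $F$ be any $C^3$ system with $F(0)=0$ and $F'(0)$ symmetric and positive definite.*

*(a) If all $t_i>0$, then (4.1) has $\inf_{0<\omega\le2}r(\omega)>0$. At $\omega=2$ the error has exact order $n^{-1/2}$ for every small $x^0\ne0$.*

*(b) If some $t_i<0$, then $r(2)=0$ and $r(\omega)$ has exact order $\sqrt{2-\omega}$ as $\omega\uparrow2$.*

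*Proof.* By (2.4) the iteration has the form (3.2) in the original coordinates, with $W=2W_0$, $P=2P_0$, $X=0$ and $O_\varepsilon=I$. It is separated. Since $\delta$ is invertible, $P_0$ is positive definite, $W_0$ is positive definite in case (a), and $W_0$ takes negative values in case (b). Apply Claim 4. The estimate leading to (2.2) holds for backward sweeps as well, and covers the parameters bounded away from 2. ∎

**REMARK.** The behavior at $\omega=2$ depends on how the scalar equations are treated. If each is solved exactly before relaxing, the step is $x_i\mapsto2\hat x_i-x_i$ with $\hat x_i$ independent of $x_i$. The sweep then preserves volume, so $r(2)=0$ for every system.

If one Halley step is used, the method is NLSOR applied to the functions $f_i\sqrt{d_i/f_{ii}}$ (see [3]). These have the same Jacobian at $0$ and involve the same variables as the $f_i$. So for $F\in C^4$, Theorem 2 and case (S) of Theorem 1 hold for this method, with $t_i$ replaced by

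$$\frac{3}{4d_i}\Big(\frac{\partial^2f_i}{\partial x_i^2}(0)\Big)^2-\frac{t_i}2 .$$

This number is $-d_i/2$ times the Schwarzian derivative of $f_i$ with respect to $x_i$.
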